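# THE COMPARISON COST OF RANK TESTS OF INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast rank tests of independence begin by sorting the data. We determine how much of this work is necessary. Consider all tests that examine $n$ observations of $d$ continuous variables through at most $B$ adaptively chosen comparisons. The alternatives are copula densities in a periodic Sobolev ball of known radius and smoothness $s>d/2$, separated from independence in $L^2$. When $B/n\to\infty$, we obtain the exact asymptotic minimax power. Full efficiency requires asymptotically $B^*=2d\,n\log_2 n/(4s+d)$ comparisons, and a smaller budget multiplies the optimal noncentrality by $(B/B^*)^{1/2}$. We also obtain the detection rate for every diverging budget. In particular, a linear budget divides the effective sample size by $(\log n)^{1/2}$, up to constants. The optimal power is approached by slicing the data only inside random windows. The resultant test is distribution free, consistent against every fixed alternative, and asymptotically normal under independence. The same effective sample size governs detection rates for Chatterjee's dependence measure when the conditional distribution function has periodic Sobolev smoothness $s\ge1$.

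**Key words and phrases:** Computational lower bound, minimax testing, rank tests, slicing, sorting.

## 1. Introduction

Independence tests are judged by their cost as well as their power. Zhang, Chen and Zhu (2022) sought a test that is consistent, numerically efficient, and asymptotically normal. Their sliced independence test takes $O(n\log n)$ time, which they regarded as close to unavoidable. They also observed that power can improve when the data are divided into fewer slices. Because forming fewer slices requires less sorting, this raises three questions:

1. *Necessity:* Must a statistically optimal rank test make of order $n\log n$ comparisons?
2. *Trade-off:* What is the greatest power that a given number of comparisons can deliver?
3. *Design:* Which comparisons should be made?

Existing theory treats power and cost largely separately. Minimax independence testing without a computational constraint was studied by Ingster (1989), Berrett, Kontoyiannis and Samworth (2021), and Albert et al. (2022). Exact minimax power over Sobolev balls goes back to Ermakov (1990). Shi, Drton and Han (2022), Lin and Han (2023), and Cai, Guo and Zhu (2026) analyzed the power of the rank correlation of Chatterjee (2021) and its modifications. On the computational side, Even-Zohar (2020) implemented classical rank tests in nearly linear time. Schrab et al. (2022), Domingo-Enrich, Dwivedi and Mackey (2025), and Choi, Pandey and Sarkar (2026) accelerated kernel and permutation tests with power guarantees. These results concern particular algorithms, and do not exclude cheaper ones of equal power.

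Lower bounds for all procedures are available under communication constraints (Acharya, Canonne and Tyagi (2020); Szabó, Vuursteen and van Zanten (2023)). There, each machine has its own allowance of bits. A comparison algorithm can instead revisit observations, compare them with each other, and spend its budget unevenly. The closest precedent we know is Diakonikolas et al. (2019), whose communication upper bound for uniformity testing contains the square root of a logarithm because only some observations are transmitted in full. The idea of trading statistical efficiency for less sorting is as old as Mosteller (1946).

Here, we answer the three questions for tests that access the data through comparisons, against periodic Sobolev alternatives of known smoothness. The lower bound is unconditional, allows adaptive and randomized comparisons, and leaves all other computation free. For budgets with $B/n\to\infty$, we match it exactly. With an unlimited budget, the power formula has the classical form of Ermakov and Ingster. To the best of our knowledge, its dependence on the budget is new, even at the level of rates.

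The optimal design has a simple explanation. Evidence about fine-scale dependence comes from pairs of nearby observations. Slicing a random fraction $p$ of the sample retains a fraction $p^2$ of these pairs. Slicing all observations in a fraction $p$ of the sample space costs about the same, but retains a fraction $p$. The main task is to prove that no adaptive strategy does better.

We describe the problem and the procedure in Section 2, and state the power results in Section 3. Section 4 treats Chatterjee's measure, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. The Window Slicing Procedure

### 2.1. The testing problem

We observe $n$ independent copies of $(X_1,\ldots,X_d)$, whose marginal distributions are continuous and unknown. The null hypothesis is mutual independence. A *comparison* asks which of two observations is larger in a specified coordinate. A *$B$-test* is a possibly randomized procedure that makes at most $B$ comparisons, each chosen in light of the earlier answers, and then accepts or rejects. Every rank test is a $B$-test for some $B=O(n\log n)$, and every $B$-test is distribution free.

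Write the copula density as $1+g$, and let $\theta_j$, for $j\in\mathbb Z^d$, be the Fourier coefficients of $g$. Call $j$ *axial* if it has at most one nonzero entry. Uniform marginals give $\theta_j=0$ for axial $j$. With $\|\cdot\|$ the $L^2$ norm, the alternatives are the copulas in
$$
\mathcal F(\rho)=\Big\{1+g:\ \sum_j|j|^{2s}|\theta_j|^2\le L^2,\ \|g\|\ge\rho\Big\}.
$$
Let $\Pi(n,B,\rho)$ be the supremum, over $B$-tests of level $\alpha$, of the infimum of the power over $\mathcal F(\rho)$. An empty infimum is one.

Let $\omega_d$ be the volume of the unit ball, and put $w(y)=(1-|y|^{2s})_+$ on $\mathbb R^d$. Then
$$
I_1=\int w=\frac{2s\omega_d}{2s+d},\qquad I_2=\int w^2=\frac{4sI_1}{4s+d},\qquad \int|y|^{2s}w(y)\,dy=\frac{dI_1}{4s+d}.
$$
Define the critical frequency and the unconstrained noncentrality by
$$
k=\Big\{\frac{(4s+d)L^2}{d\rho^2}\Big\}^{1/(2s)},\qquad
u=\frac{n\rho^2}{k^{d/2}}\Big\{\frac{2s+d}{(4s+d)\omega_d}\Big\}^{1/2}.
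$$
Finally, set
$$
B^*=\frac{2d}{4s+d}\,n\log_2n,\qquad p=\min(1,B/B^*).
$$

### 2.2. The procedure

Fix $\eta\in(0,1)$, and suppose $B/n$ is large. The procedure has four steps.

**Step 1: Slices.** Set aside $m_0=\lfloor n/\log^2n\rfloor$ observations as pivots, and sort them in each coordinate. Let $M$ be the power of two in $[k\log n,2k\log n)$. The pivots of ranks $\lfloor am_0/M\rfloor$, for $1\le a<M$, cut each axis into $M$ slices. Every other observation has a vector $Z_i$ of slice indices, which we regard as a point of the discrete torus $(M^{-1}\mathbb Z/\mathbb Z)^d$. Integrals and Fourier coefficients on this torus use the uniform probability measure. Finding $Z_i$ costs $d\log_2M$ comparisons, and we do so only when needed.

**Step 2: Local statistics.** Put $w_j=w(j/k)1\{(j_2,\ldots,j_d)\ne0\}$, and let $r=\lceil Mk^{-1/2}\rceil/M$. Take the function with Fourier coefficients $w_j^{1/2}$, and multiply it by $(1-|z_1|/r)_+$. From the product, subtract its average over shifts of $z_1$ in $[0,r)$. Call the result $q$.

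For a union $A$ of arcs of the first axis, with total length $|A|$, and a subsample of size $m$, define
$$
H_A(z,z')=\int_{y_1\in A}q(y-z)q(y-z')\,dy,\qquad
T_A=\frac1{m(m-1)}\sum_{i\ne i'}H_A(Z_i,Z_{i'}).
$$
Only observations whose first index is within $2r$ of $A$ contribute. We identify them by binary search among the endpoints of the enlarged arcs, and find $Z_i$ for these observations alone.

**Step 3: Random windows.** Let $t_0$ be the largest power of two not exceeding $\min(B/n,\log n)$. Divide the first axis into $t_0$ equal strata. Independently in each stratum, choose a uniformly placed cyclic run of $\lfloor(1-\eta)pM/t_0\rfloor$ slices. Let $A$ be the union of the runs. Using all nonpivot observations, compute
$$
\mathcal Z=T_A/\sigma,\qquad \sigma=(2|A|I_2k^d)^{1/2}/n.
$$

**Step 4: Alarms.** Step 3 can miss dependence that varies slowly along the first axis or is concentrated in a small region. We guard against both, in the spirit of the power enhancement of Fan, Liao and Yao (2015).

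(a) Let $\mathcal J$ contain the nonaxial $j$ with $|j|\le k$ and $|j_1|\le k^{3/4}$. From $m_0$ nonpivot observations, compute the U-statistic $T^\circ$ with kernel $\sum_{j\in\mathcal J}\cos\{2\pi j^{\rm T}(z-z')\}$. Raise an alarm if $T^\circ>\rho^2/\log n$.

(b) Let $p_0$ be the power of two in $(p/2,p]$. Consider the levels $t=t_0,2t_0,\ldots,t_1$, where $t_1$ is the first with $t^{0.01}\ge1/p_0$. At level $t$, draw $\min(\lceil t^{1.01}\rceil,t/p_0)$ of the dyadic arcs of length $p_0/t$, without replacement. For each drawn arc $I$, compute $T_I$ on two disjoint nonpivot subsamples of size $\lfloor nt^{-0.02}/3\rfloor$, the same two for all arcs of that level. Raise an alarm if both values exceed $t^{0.9}\rho^2|I|/2$.

Reset $\mathcal Z=\infty$ if there is an alarm. If the budget runs out, stop and set $\mathcal Z=-\infty$. The *window slicing test* rejects when $\mathcal Z>z_{1-\alpha}$, the standard normal quantile.

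## 3. The Power of Tests With a Comparison Budget

We assume the following conditions:

(C1) The parameters $d\ge2$, $s>d/2$, $L>0$, and $\alpha\in(0,1)$ are fixed.

(C2) As $n\to\infty$, we have $B/n\to\infty$ and $p^{1/2}u\to\mu\in(0,\infty)$.

The ratio $B/n$ may diverge arbitrarily slowly. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Under Conditions (C1)–(C2),*
$$
\Pi(n,B,\rho)\longrightarrow\Phi(\mu-z_{1-\alpha}).
$$
*The limit is unchanged if the marginals are known to be uniform and comparisons with arbitrary constants are also allowed.*

Theorem 1 has three implications. First, the unconstrained minimax power is retained if and only if $\liminf B/B^*\ge1$. For two variables, $B^*$ is asymptotically the fraction $1/(2s+1)$ of the cost of sorting both. Second, when $p$ is bounded away from one, it is inefficient to apply the best test to a subsample of size $pn$. That gives noncentrality $pu$ in place of $p^{1/2}u$. Third, data can replace computation. If the sample size is a fixed multiple $a\ge1$ of the minimum needed for a given power, the required number of comparisons is asymptotically divided by $a$.

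The next theorem shows that economy is compatible with the three properties sought by Zhang, Chen and Zhu (2022).

**Theorem 2.** *Under Conditions (C1)–(C2), the window slicing test has the following properties.*

*(i) It uses at most $B$ comparisons and $O(B)$ arithmetic operations. Its budget runs out with probability tending to zero.*

*(ii) Under independence, $\mathcal Z$ converges in distribution to $\mathcal N(0,1)$.*

*(iii) Its power tends to one against every fixed dependent distribution with continuous marginals.*

*(iv) Its power is at least $\Phi\{(1-\eta)^{1/2}\mu-z_{1-\alpha}\}-o(1)$, uniformly over $\mathcal F(\rho)$.*

To include linear and sublinear budgets, define the effective sample size
$$
n_B=\min\Big\{n,\ \Big(\frac{nB}{\log B}\Big)^{1/2},\ \frac{B}{(\log B)^{1/2}}\Big\}.
$$

**Corollary 1.** *Assume Condition (C1), and let $n,B\to\infty$. If $\rho\, n_B^{2s/(4s+d)}\to\infty$, then $\Pi(n,B,\rho)\to1$. If $\rho\, n_B^{2s/(4s+d)}\to0$, then $\Pi(n,B,\rho)\to\alpha$.*

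Thus, no test with $o(n\log n)$ comparisons attains even the unconstrained minimax rate. With $B\asymp n$, the effective sample size is of order $n/(\log n)^{1/2}$.

The lower bounds rest on the following inequality. It says that each binary digit of closeness in a comparison must be paid for.

**Lemma 1.** *An adaptive, possibly randomized, procedure makes at most $B$ comparisons on $N$ independent uniform variables, each between two variables or between a variable and a constant. Let $\Delta_i$ be the distance from the $i$th variable to the nearest value with which it is compared, truncated at one. Then*
$$
E\Big\{\sum_{i=1}^N\log_2(1/\Delta_i)-B\Big\}_+\le7N .
$$

## 4. An Extension to Chatterjee's Dependence Measure

Let $(U,V)$ be the probability integral transforms of a pair $(X,Y)$ with continuous marginals, and put $b(z,v)=\mathrm{pr}(V\le v\mid U=z)-v$. The sliced statistic estimates
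$$
\mathcal S(X,Y)=6\iint b(z,v)^2\,dz\,dv,
$$
the measure of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). Let $b_j(v)$ be the Fourier coefficients of $b(\cdot,v)$. Define $\Pi_{\mathcal S}(n,B,\rho)$ as before, for the alternatives satisfying
$$
\sum_{j\in\mathbb Z}|j|^{2s}\int|b_j(v)|^2dv\le L^2,\qquad \mathcal S(X,Y)\ge\rho^2 .
$$
No smoothness in $v$ is imposed.

**Theorem 3.** *Fix $s\ge1$, $L>0$, and $\alpha\in(0,1)$, and let $n,B\to\infty$. If $\rho\, n_B^{2s/(4s+1)}\to\infty$, then $\Pi_{\mathcal S}(n,B,\rho)\to1$. If $\rho\, n_B^{2s/(4s+1)}\to0$, then $\Pi_{\mathcal S}(n,B,\rho)\to\alpha$.*

On this class, the detection boundary for $\mathcal S(X,Y)$ is therefore $n_B^{-4s/(4s+1)}$. Every rate-optimal $B$-test must incur the order $n\log n$ cost of the sliced independence test.

## 5. Conclusion

We have determined the power that a comparison budget can deliver against periodic Sobolev alternatives. The answer is exact when $B/n\to\infty$, and holds at the level of rates for all diverging budgets.

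The results have three limitations. They do not cover algorithms that perform arithmetic or hashing on the raw values. The procedure uses $s$, $L$, and $\rho$, and the cost of adapting to them remains open. Finally, its tuning was chosen for the asymptotic proofs, and we make no claim about finite-sample performance.

## Supplementary Material

We write $a\lesssim b$ for $a\le Cb$. Constants may depend on the fixed parameters and may change between occurrences. Conditions (C1)–(C2) give $1/p=o(\log n)$ and
$$
k\asymp(np^{1/2})^{2/(4s+d)},\qquad \rho^2\asymp k^{-2s}\asymp\frac{k^{d/2}}{np^{1/2}},\qquad k^d\lesssim n^{2/3},\qquad d\log_2k\sim B^*/n. \tag{S.1}
$$

### S.1. Proof of Lemma 1

We use the transfer map of Stanley (1986) and a volume argument related to that of Kahn and Kim (1995).

Condition on the randomization. Up to a null set, the answers partition $[0,1]^N$ into at most $2^B$ regions of positive volume. Each region $O$ is defined by bounds $\underline c_i<x_i<\overline c_i$ within $[0,1]$, and by inequalities $x_j<x_i$ along the edges $j\to i$ of an acyclic graph. Define the lower and upper gaps
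$$
y_i=x_i-\max(\underline c_i,\,x_j:j\to i),\qquad y_i'=\min(\overline c_i,\,x_j:i\to j)-x_i .
$$
Then $\Delta_i\ge\min(y_i,y_i')$.

In a topological order, $x\mapsto y$ is a composition of shears, so it preserves volume. Each coordinate $x_i(y)$ of its inverse is convex and nondecreasing. Hence the image $O'=\{y>0:x_i(y)<\overline c_i\text{ for all }i\}$ is convex and closed under decreasing coordinates within the positive orthant.

Let $a$ maximize $\prod_i y_i$ on the closure of $O'$. The box $\prod_i(0,a_i)$ lies in $O'$, so $\prod_i a_i\le\mathrm{vol}(O)$. The first-order condition gives $\sum_i y_i/a_i\le N$ on $O'$. Therefore,
$$
\int_{O'}\prod_i y_i^{-1/2}dy\le e^N\prod_i\int_0^\infty t^{-1/2}e^{-t/a_i}dt\le(e\sqrt\pi)^N\,\mathrm{vol}(O)^{1/2}.
$$
The square roots of the volumes sum to at most $2^{B/2}$. Thus $R=\sum_i\log_2(1/y_i)-B$ satisfies $E2^{R/2}\le(e\sqrt\pi)^N$. By Jensen's inequality, $ER_+\le2\log_2\{1+(e\sqrt\pi)^N\}\le6N$.

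Given the region and the other variables, $y_i/(y_i+y_i')$ is uniform. Consequently,
$$
E\log_2\frac{y_i}{\min(y_i,y_i')}=\int_{1/2}^1\log_2\frac t{1-t}\,dt=1 .
$$
Adding these $N$ nonnegative terms proves the lemma. $\square$

### S.2. The bound on power in Theorem 1

We take uniform marginals and allow comparisons with constants. Fix $\eta\in(0,1)$.

**Step 1: A prior.** Put $k_1=k(1+2\eta)^{-1/(2s)}$, $J=\lceil k/\log^{10}n\rceil$, and $D=2k_1/J\asymp\log^{10}n$. Divide $[0,1]^d$ into $J^d$ equal cubes, called blocks. Let $x\in[0,1]^d$ denote the rescaled position within a block.

Choose a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $(1+\eta)(\int\chi^2)^d>1$. For integer vectors $l\in[D^{1/2},D]^d$, define
$$
\varphi_l(x)=\prod_{a=1}^d\chi(x_a)\{\sqrt2\cos(\pi l_ax_a)-c_{l_a}\},
$$
where $c_{l_a}$ makes the corresponding factor integrate to zero. These constants are smaller than every power of $1/D$. The Gram matrix of the $\varphi_l$ therefore has norm at most $1+o(1)$, and $\|\varphi_l\|^2\to(\int\chi^2)^d$ uniformly in $l$.

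In each block, take
$$
g=\sum_l\varepsilon_l\lambda_l\varphi_l(x),\qquad \lambda_l^2=\frac{(1+\eta)\rho^2J^d}{I_1k_1^d}\,w(l/D),
$$
with independent fair signs $\varepsilon_l$ for all blocks and all $l$. Put $\lambda=\max_l\lambda_l$ and $N=n/J^d$. By (S.1), for some $c>0$,
$$
N\gtrsim n^{1/3},\qquad \zeta:=N\lambda^2=O(n^{-c}),\qquad nN\lambda^4D^d\asymp1/p. \tag{S.2}
$$
In particular, $\sup|g|\lesssim\lambda D^d\to0$, so $1+g$ is a copula density. A Riemann sum gives
$$
\tfrac12nN\sum_l\lambda_l^4\sim c_\eta^2u^2,\qquad c_\eta=(1+\eta)(1+2\eta)^{d/(4s)}. \tag{S.3}
$$

We check that the prior concentrates on $\mathcal F(\rho)$. First, $E\|g\|^2\sim(1+\eta)(\int\chi^2)^d\rho^2$. Next, consider $J^{d/2}\varphi_l$ placed on one block. Apart from negligible terms involving the $c_{l_a}$, its Fourier transform decays rapidly, on the scale $J=o(k)$, away from the points $(\pm l_1,\ldots,\pm l_d)J/2$. Its squared Sobolev norm is thus at most $|lJ/2|^{2s}+o(k^{2s})$. Summing gives
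$$
E\sum_j|j|^{2s}|\theta_j|^2\le\frac{1+\eta}{1+2\eta}L^2+o(1).
$$

Both squared norms are nonnegative quadratic forms in the signs. The variance of such a form is at most twice its operator norm times its trace. By Leibniz's rule, orthogonality, and disjointness of the blocks, a combination of the functions $J^{d/2}\varphi_l$ with a unit coefficient vector has derivatives of integer order $a$ with norm $O(k^a)$. Interpolation extends this to order $s$. The two operator norms are therefore $O(\rho^2k^{-d})$ and $O(k^{-d})$. Chebyshev's inequality shows that $1+g\in\mathcal F(\rho)$ with probability tending to one.

**Step 2: A more informative experiment.** Reveal the block of every observation at the outset. These labels have the same law under the null and under every $g$ in the prior. With probability tending to one, every block contains at most $\{1+o(1)\}N$ observations, and we restrict attention to such labels.

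Now run the test. The labels answer a comparison unless its two values lie in the same one of the $J$ intervals. In that case, reveal the data values involved exactly, one at a time. Call an observation *opened* when its last coordinate is revealed. All $d$ coordinates of an opened observation have $\Delta_i\le1/J$. By Lemma 1 and (S.1), the number $m$ of opened observations satisfies, under the null,
$$
m\le\min\Big\{n,\frac{B+O_P(n)}{d\log_2J}\Big\}=\{1+o_P(1)\}pn. \tag{S.4}
$$

Let $x_1,\ldots,x_m$ be the rescaled positions, in order of opening. Write $j\prec t$ if $j<t$ and the two observations share a block. Let $E_t$ be the null expectation given everything revealed before the last coordinate of $x_t$. It integrates along an axis-parallel line, on which every $\varphi_l$ has mean zero.

Under every $g$, any $d-1$ rescaled coordinates of an observation are uniform. Hence only openings change the likelihood ratio of the mixture to the null, which equals
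$$
\Lambda=\prod_{t\le m}(1+\xi_t),\qquad \xi_t=\sum_l\widehat\varepsilon_{l,t}\lambda_l\varphi_l(x_t).
$$
Here $\widehat\varepsilon_{l,t}$ is the current posterior mean of the sign in that block. We have $E_t\xi_t=0$ and $|\xi_t|\lesssim\lambda D^d\to0$. We shall prove that, under the null,
$$
W:=\sum_{t\le m}E_t\xi_t^2\le c_\eta^2\mu^2+o_P(1). \tag{S.5}
$$

**Step 3: A maximal inequality.** Fix a block and a deterministic function $1\le\Gamma\le D^C$. Suppose that martingale differences $\delta_j$, indexed by the openings in this block, satisfy $|\delta_j|\le\Gamma(x_j)$. Then, except with probability $O\{\exp(-c\log^2n)\}$,
$$
\text{every partial sum of the }\delta_j\text{ has modulus at most }N^{1/2}\|\Gamma\|\log n. \tag{S.6}
$$

To see this, bound the predictable variation by a sum over *all* observations in the block. Each contributes the integrals of $\Gamma^2$ along the $d$ axis-parallel lines through it. This sum does not depend on the test. By Hoeffding's inequality, it is $O(N\|\Gamma\|^2)$ except with probability $\exp(-cN/D^C)$.

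Now apply the inequality of Freedman (1975). For increments bounded by $a$, the probability that some partial sum reaches $y$ in modulus while the predictable variation is at most $v$ is at most $2\exp\{-y^2/(2v+2ay)\}$. This proves (S.6).

The exceptional probability permits a union bound over all blocks, all $l$, and nets of mesh $n^{-2}$ in a fixed number of variables. The functions used below have Lipschitz constants $O(D^C)$, so the bounds extend from the nets after doubling the constant.

**Step 4: The information collected.** Put $S_{l,t}=\sum_{j\prec t}\varphi_l(x_j)$. By (S.6), $\lambda|S_{l,t}|\le\zeta^{1/2}D^C$ for all $l$ and $t$, with probability tending to one. On this event, expanding the logarithm shows that the likelihood of the signs in the block is $1+\sum_l\varepsilon_l\lambda_lS_{l,t}+O(\zeta D^C)$. Thus $\widehat\varepsilon_{l,t}=\lambda_lS_{l,t}+O(\zeta D^C)$.

Define $K(x,x')=\sum_l(\lambda_l/\lambda)^2\varphi_l(x)\varphi_l(x')$. It follows that
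$$
W=\lambda^4\sum_tE_t\Big\{\sum_{j\prec t}K(x_t,x_j)\Big\}^2+O(n\lambda^2\zeta^{3/2}D^C). \tag{S.7}
$$
The remainder tends to zero by (S.2). We split the square into cross terms and diagonal terms.

*Cross terms.* For an axis-parallel line $\ell$ in the unit cube, let
$$
G_\ell(x,x')=\int_\ell K(y,x)K(y,x')\,dy .
$$
This is the kernel of $R_\ell^*R_\ell$, where $R_\ell h$ is the restriction of $Kh$ to $\ell$. The operator $R_\ell$ has rank at most $D$. The Cauchy–Schwarz inequality over the other $d-1$ indices bounds its squared norm by $CD^{d-1}$. Hence the $L^2$ norm of $G_\ell$ is $O(D^{d-1/2})$.

In each argument, $G_\ell$ integrates to zero along every coordinate. Put $\Gamma_\ell(x)=1+\|G_\ell(x,\cdot)\|$. Applying (S.6) to $G_\ell(x,x_{j'})$ gives
$$
\Big|\sum_{j'\prec j}G_\ell(x,x_{j'})\Big|\le2N^{1/2}\Gamma_\ell(x)\log n
$$
simultaneously for all $\ell$, $x$, and $j$. Apply (S.6) again, with envelope $\Gamma_\ell$, to
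$$
\delta_j=(2N^{1/2}\log n)^{-1}\sum_{j'\prec j}G_\ell(x_j,x_{j'}),
$$
stopped when the preceding bound first fails. With probability tending to one, for all $\ell$ and $t$,
$$
\Big|\sum_{j'\prec j\prec t}G_\ell(x_j,x_{j'})\Big|\lesssim ND^{d-1/2}\log^2n .
$$
The cross terms in the $t$th summand of (S.7) are twice such a sum, with $\ell$ the line integrated by $E_t$. Their total contribution is at most
$$
Cn\lambda^4ND^{d-1/2}\log^2n\lesssim p^{-1}D^{-1/2}\log^2n\to0 .
$$

*Diagonal terms.* These differ from $W'=\lambda^4\sum_t\sum_{j\prec t}K(x_t,x_j)^2$ by a martingale with at most $n$ increments, each $O(\lambda^4ND^C)$. The difference is $o_P(1)$ by (S.2).

Uniformly in $x$,
$$
\lambda^4\int K(x,x')^2dx'\le\{1+o(1)\}\sum_l\lambda_l^4\varphi_l(x)^2\le\{1+o(1)\}\sum_l\lambda_l^4 .
$$
For the last inequality, use $\varphi_l(x)^2\le\prod_a\{1+\cos(2\pi l_ax_a)\}+o(1)$. Each term containing a cosine sums to $O(\lambda^4D^{d-1})$ by partial summation, because $\lambda_l$ is monotone in each index and the support of $\chi$ avoids zero and one.

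By Hoeffding's inequality and a net, the sum of $\lambda^4K(x,\cdot)^2$ over all observations in a block is at most $\{1+o_P(1)\}N\sum_l\lambda_l^4$, uniformly in $x$ and the block. Each pair in $W'$ has two opened members, so
$$
W'\le\{1+o_P(1)\}\frac m2N\sum_l\lambda_l^4 .
$$
Together with (S.3) and (S.4), this proves (S.5).

**Step 5: The limiting power.** Put $\mu_1=c_\eta\mu$. When the test stops, append $\lfloor n(\mu_1^2-W)_+\rfloor$ independent signs, with mean zero under the null and $n^{-1/2}$ under the alternative. This can only increase the best attainable power.

The enlarged likelihood ratio is a product of factors $1+\xi_t$, where the $\xi_t$ are uniformly small martingale differences whose predictable variation tends to $\mu_1^2$. Their sum of squares has the same limit. By the martingale central limit theorem (Hall and Heyde (1980, Cor. 3.1)), the log likelihood ratio converges under the null to $\mathcal N(-\mu_1^2/2,\mu_1^2)$.

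Le Cam's lemmas and the Neyman–Pearson lemma bound the average power under the prior by $\Phi(\mu_1-z_{1-\alpha})+o(1)$. This holds for every sequence of level $\alpha$ $B$-tests. Using Step 1 and letting $\eta\downarrow0$ gives $\limsup\Pi\le\Phi(\mu-z_{1-\alpha})$. $\square$

### S.3. Proof of Theorem 2

**Step 1: The slices.** Write the probabilities of the slices on axis $a$ as $(1+h_a)/M$, where $h_a$ is a function of the slice. By binomial tail bounds, with probability tending to one, $\max|h_a|\le(M/n)^{1/2}\log^2n$ and each cut is within $1/M$ of its nominal position on the copula scale. We condition on such pivots.

Let $\bar g$ be the average of $g$ over each cell formed by the slices. The density of $Z_i$ is
$$
\tilde f=(1+\bar g)\prod_a(1+h_a)=:1+\sum_ah_a+\tilde g .
$$
Under independence, (S.1) gives
$$
\|\tilde g\|\lesssim M\log^4n/n\lesssim\rho^2\log^5n. \tag{S.8}
$$

Now let $1+g\in\mathcal F(\rho)$, and identify functions on the discrete torus with step functions. An actual cell and its nominal cell lie in a common cube of side $3/M$. Poincaré's inequality on these cubes gives $\|\bar g-g\|\lesssim\|\nabla g\|/M$. Moreover, $\|\nabla g\|^2\lesssim k^2\|g\|^2+k^{2-2s}\lesssim k^2\|g\|^2$. Hence, uniformly over $\mathcal F(\rho)$,
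$$
\|\tilde g-g\|=o(\|g\|). \tag{S.9}
$$
Because $s>d/2$, the quantity $\sup|g|\le\sum_j|\theta_j|$ is bounded, and tends to zero when $\|g\|$ does.

**Step 2: The cost.** The pivots and $T^\circ$ take $O(n/\log n)$ comparisons. The main statistic takes at most
$$
O(n\log t_0)+\{1+o_P(1)\}(1-\eta)pnd\log_2M\le\{1-\eta+o_P(1)\}B .
$$
All levels $t$ are bounded by a power of $\log n$, so enlarging the arcs by $2r$ has a negligible effect. The expected cost of level $t$ is
$$
O\{nt^{-0.02}(\log t+t^{0.01}p\log n)\}=O(Bt^{-0.01}),
$$
and these costs sum to $o(B)$. None of these bounds depends on the copula.

The number of statistics is bounded by a power of $\log n$. Each can be computed from a table of counts by the fast Fourier transform in $O(M^d\log M)$ operations. By (S.1), this takes $o(n)$ operations in total. Part (i) follows.

**Step 3: The statistics.** Let $a_j$ be the Fourier coefficients of $q$. The triangular factor averages $w_j^{1/2}$ in $j_1$ against Fejér weights, whose mass beyond distance $k^{3/4}$ is $O(k^{-1/4})$. Subtracting the moving average multiplies the result by a factor of modulus at most two. This factor vanishes at $j_1=0$ and is $1+O(k^{-1/4})$ for $|j_1|>k^{3/4}$.

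Thus $a_j=0$ for axial $j$, $|a_j|\le2$, and $|a_j|^2=w_j+o(1)$ uniformly for $|j_1|>k^{3/4}$. Using Jensen's inequality for the upper bounds, we obtain $\sum|a_j|^2\lesssim k^d$ and $\sum|a_j|^4\sim I_2k^d$.

Let $Q$ be convolution with $q$. The operator $H_A=Q^*1_AQ$ has norm at most four, and its kernel is bounded by $\|q\|^2\lesssim k^d$. The kernel of $QQ^*$ is supported in $|z_1|\le4r$. For all sets $A$ that we use, it follows that
$$
\iint H_A^2=\mathrm{tr}(1_AQQ^*1_AQQ^*)\sim|A|I_2k^d .
$$
Hoeffding's decomposition gives
$$
ET_A=\nu(A):=\int_{z_1\in A}(Q\tilde g)^2,\qquad
\mathrm{var}(T_A)\lesssim\frac{\nu(A)}m+\frac{|A|k^d}{m^2}. \tag{S.10}
$$
Similarly, $T^\circ$ has mean $\nu^\circ=\sum_{j\in\mathcal J}|\tilde g_j|^2$ and variance $O(\nu^\circ/m_0+k^{d-1/4}/m_0^2)$.

Suppose $\|g\|=O(\rho)$, allowing $g=0$, and consider the main statistic. Here $\sup|\tilde f-1|\to0$ and $\sigma\asymp p\rho^2$. The linear Hoeffding component has variance $O(\rho^2/n)=o(\sigma^2)$. The degenerate kernel $\bar H$ satisfies $E\bar H^2\sim|A|I_2k^d$.

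By Hall (1984, Thm. 1), the degenerate component is asymptotically normal if
$$
\{\mathrm{tr}(\bar H^4)+n^{-1}E\bar H(Z_1,Z_2)^4\}/(E\bar H^2)^2\to0,
$$
where the trace is that of the operator on $L^2(\tilde f)$. Our bounds make this ratio $O\{(1+k^{2d}/n)/(pk^d)\}=o(1)$. Hence, conditionally on the pivots and on $A$,
$$
\{T_A-\nu(A)\}/\sigma\longrightarrow\mathcal N(0,1)\quad\text{in distribution}. \tag{S.11}
$$

**Step 4: The null distribution and consistency.** Under independence, (S.8) makes every mean negligible relative to the corresponding threshold, and relative to $\sigma$. Alarm (a) then has vanishing probability by Chebyshev's inequality.

At level $t$, (S.1) and (S.10) bound the variance of $T_I$, divided by its squared threshold, by $Ct^{-0.76}$. The two subsamples are independent. Thus alarm (b) has probability at most $C\sum_t t^{1.01-1.52}=o(1)$. Together with (S.11), this proves (ii).

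Any fixed dependent copula has a nonzero Fourier coefficient at some nonaxial $j$, and eventually $j\in\mathcal J$. We have
$$
T^\circ\ge\Big|m_0^{-1}\sum_i\exp(2\pi\mathrm i\,j^{\rm T}Z_i)\Big|^2-\frac{|\mathcal J|}{m_0-1}.
$$
Each $Z_i$ is within $O(1/M)$ of the observation on the copula scale, so the right side converges in probability to a positive constant. This proves (iii).

**Step 5: Uniform power.** Take any sequence of alternatives in $\mathcal F(\rho)$ and of pivots as in Step 1. We may pass to subsequences. Call an arc $I$ of level $t$ *heavy* if $\nu(I)>t^{0.9}\rho^2|I|$.

If $\nu^\circ\ge2\rho^2/\log n$, alarm (a) occurs with probability tending to one. If the heavy arcs at some level $t$ have total length exceeding $1/t$, one is drawn with probability at least $1-\exp(-t^{0.01})$. At level $t_1$, every arc is drawn. By (S.10), a drawn heavy arc raises an alarm with probability $1-O(t^{-0.76})$.

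We may therefore assume that $\nu^\circ<2\rho^2/\log n$, that the heavy arcs at each level $t$ have total length at most $1/t$, and that no arc of level $t_1$ is heavy.

Let $E_0$ be the union of the heavy arcs of level $t_0$. It is partitioned into arcs that are not heavy but have a heavy parent. Hence
$$
\nu(E_0)\le\sum_t(2t)^{0.9}\rho^2/t=o(\rho^2).
$$

The discrete Fourier coefficients of $\tilde g$ are at least as large in modulus as those of the associated step function. By Step 3 and (S.9), the total mass of $\nu$ is at least
$$
\sum_jw_j|\theta_j|^2-\nu^\circ-o(\|g\|^2)\ge\{1-o(1)\}\|g\|^2-L^2k^{-2s}\ge\Big\{\frac{4s}{4s+d}-o(1)\Big\}\|g\|^2 .
$$

Let $\nu'$ be the restriction of $\nu$ to the complement of $E_0$. Every slice belongs to $A$ with probability $|A|$, so the mean of $\nu'(A)$ is $|A|$ times the total mass of $\nu'$. Each run meets a bounded number of arcs of level $t_0$, and so contributes at most $Ct_0^{-0.1}p\rho^2$. The runs are independent. The variance of $\nu'(A)$ is therefore negligible relative to its squared mean, and
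$$
\frac{\nu(A)}\sigma\ge\{1-o_P(1)\}\frac{4s|A|\,\|g\|^2}{(4s+d)\sigma}
=\{1-o_P(1)\}(1-\eta)^{1/2}\mu\,\frac{\|g\|^2}{\rho^2}.
$$
If $\|g\|/\rho$ is bounded, apply (S.11). If it diverges, (S.10) and Chebyshev's inequality show that the power tends to one. This proves (iv). $\square$

### S.4. Proofs of Theorem 1 and Corollary 1

The window slicing test has a distribution-free size $\alpha_n\to\alpha$. Retaining a rejection with probability $\min(1,\alpha/\alpha_n)$ gives level $\alpha$ without changing the limiting power. Theorem 1 follows from Section S.2 and Theorem 2(iv), on letting $\eta\downarrow0$. Because $\Pi$ is nondecreasing in $\rho$, the conclusion extends to $\mu=0$ and $\mu=\infty$.

For the corollary, note that $p^{1/2}u\asymp n_B\rho^{(4s+d)/(2s)}$ whenever $B\ge n$. In general, put $n'=\min(n,B)$, and let $\tau\to\infty$ sufficiently slowly.

For the first assertion, use only $\lfloor n'/\tau\rfloor$ observations. The budget per observation diverges, and the effective sample size is at least a constant times $n_B/\tau$. The case $\mu=\infty$ applies.

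For the second, a $B$-test touches at most $2n'$ observations. Relabeling them in order of first use makes it a test on $2n'$ observations. Increase its budget to $\tau B$. The effective sample size is then $O(\tau^{1/2}n_B)$, and the case $\mu=0$ applies. $\square$

### S.5. Proof of Theorem 3

By the reduction in Section S.4, we may assume $B/n\to\infty$. Redefine
$$
p=\min\{1,B/(n\log n)\},\qquad k=(np^{1/2})^{2/(4s+1)},\qquad \rho_*=k^{-s}.
$$

**The case $\rho/\rho_*\to0$.** Put $J=\lceil k\rceil$, $N=n/J$, and $\lambda=(\rho\rho_*)^{1/2}$. Take a nonzero smooth $\psi$ with mean zero and compact support in $(0,1)$. On each of $J$ equal intervals of the first axis, use the density
$$
1+\varepsilon\lambda\psi(x)\,\mathrm{sign}(1/2-v),
$$
where $x$ is the rescaled position and the signs $\varepsilon$ are independent and fair. Then $\mathcal S\asymp\lambda^2\gg\rho^2$. By interpolation, the Sobolev norm is $O(\lambda J^s)=o(1)$. These copulas eventually belong to the class.

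Reveal all interval labels and all $V_i$. Their joint law is the same under both hypotheses, and we may assume that each interval contains at most $2N$ observations. Open an observation when its first coordinate is compared with a value in the same interval. By Lemma 1, the expected number of openings under the null is $O(pn)$.

The likelihood ratio is again $\prod_t(1+\xi_t)$. Let $S$ be the running sum of $\psi(x_i)\,\mathrm{sign}(1/2-V_i)$ over the opened observations in an interval. The posterior mean of its sign is $\tanh\{\lambda S+O(N\lambda^3)\}$. Each $S$ is a null martingale, so Doob's inequality bounds the sum over intervals of $E\max S^2$ by $Cpn$. Therefore,
$$
E\sum_t\xi_t^2\lesssim\lambda^4Npn+nN^2\lambda^8\lesssim(\lambda/\rho_*)^4(1+N\lambda^4/p)\to0 .
$$
The likelihood ratio tends to one in probability, and hence in $L^1$. Thus $\Pi_{\mathcal S}\to\alpha$.

**The case $\rho/\rho_*\to\infty$.** Apply the procedure of Section 2.2 to $X$ alone, with $d=1$, $\rho_*$ in place of $\rho$, $w_j=w(j/k)$, and $\mathcal J=\{0<|j|\le k^{3/4}\}$.

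Let $\widehat F$ be the empirical distribution function of the pivot values of $V$. In $L^2(\widehat F)$, define $\Psi_i(v)=1(V_i\le v)-\widehat F(v)$, and multiply every kernel by $\langle\Psi_i,\Psi_{i'}\rangle$. Each required $\Psi_i$ costs $O(\log n)$ comparisons. The budget therefore suffices, with probability tending to one, if $\eta$ is fixed close enough to one.

Let $\bar b$ be the average of $b$ over the slices of $X$, and put $\delta(v)=v-\widehat F(v)$. The role of $\tilde f$ is now played by the $L^2(\widehat F)$-valued function $(1+h_1)(\bar b+\delta)$. The filters remove the constant $\delta$, leaving
$$
\tilde g=(1+h_1)\bar b+h_1\delta .
$$
Because $\|\Psi_i\|\le1$, the mean and variance formulas (S.10), and those for $T^\circ$, hold with $d=1$ and with squared norms in place of squares.

The pivot bounds in Section S.3 remain valid because $M\lesssim n^{2/5}\log n$. With probability tending to one, $\|\delta\|\le n^{-1/2}\log^2n$, so $\|h_1\delta\|\lesssim\rho_*^2\log^5n$, as in (S.8). Under independence, the alarms thus have vanishing probability and $\mathcal Z=O_P(1)$. A sufficiently large constant critical value gives level $\alpha$ for all large $n$.

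Under the alternative, put $\gamma(v)=\int b(z,v)^2dz$. Uniform marginals imply $|\gamma(v)-\gamma(v')|\le4|v-v'|$, so $\sup\gamma\lesssim\mathcal S^{1/2}$. Hence $\int\gamma\,d\widehat F$ has mean $\mathcal S/6$ and variance $O(\mathcal S^{3/2}/m_0)=o(\mathcal S^2)$. By Markov's inequality, the Sobolev norm computed with $\widehat F$ is $O_P(1)$.

Since $\mathcal S/k^{-2s}\to\infty$, Poincaré's inequality gives (S.9) in probability, with $b$ in place of $g$. Step 5 of Section S.3 now applies. Either an alarm occurs with probability tending to one, or $\nu(A)\gtrsim p\mathcal S\gg\sigma$ with probability tending to one. In the latter case, (S.10) gives $\mathcal Z\to\infty$ in probability. These bounds are uniform over the class, so $\Pi_{\mathcal S}\to1$. $\square$
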